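\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\bf{#1}}}
\newcommand{\C}[1]{{\cal {#1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\bg}{\bar{\gamma}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Res}{\operatorname{Res}}

\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{The Relaxed Augmented Lagrangian Method with Arbitrarily Large Step Sizes: Exact Relaxation Threshold and Last-Iterate Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small\bf Abstract.}
The relaxed double-penalty augmented Lagrangian method of Bai, Jia and Peng converges when its proximal matrix is positive definite, that is, when a normalized step size $s$ is below one. We show that on convex problems with equality or inequality constraints no upper bound on $s$ is needed. For every extrapolation parameter $\alpha>0$ and every $s>1/\alpha$, the iterates converge whenever the relaxation factors satisfy $0<\gamma_k\le\bg:=1+\alpha-\sqrt{(1+\alpha)^2-4/s}$ and $\sum_k\gamma_k(\bg-\gamma_k)=\infty$. The threshold $\bg$ is exact, and the divergence condition cannot be dropped. For every constant factor below $\bg$, the squared KKT residual of the last iterate is $o(1/k)$ and the ergodic gap is $\C{O}(1/k)$. An explicit relaxation rule gives convergence without any knowledge of the norm of the constraint matrix. The results carry over to multi-block problems and to the relaxed Chambolle--Pock method for general convex-concave saddle-point problems with bilinear coupling.

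\section{Introduction}
Bai, Jia and Peng \cite{BJP} introduced a double-penalty augmented Lagrangian method with a relaxation step (P-rALM) for the convex program
\begin{equation}\label{prob}
\min\big\{\theta(\m{x})\mid A\m{x}=b~(\text{or}\geq b),~\m{x}\in\C{X}\big\}.
\end{equation}
Here $\theta:\C{R}^n\to\C{R}$ is convex, $\C{X}\subseteq\C{R}^n$ is closed and convex, $A\in\C{R}^{m\times n}$ and $b\in\C{R}^m$. Let $\Lambda=\C{R}^m$ for equality constraints and $\Lambda=\C{R}^m_+$ for inequality constraints, and let $\C{P}_\Lambda$ be the projection onto $\Lambda$. We write $\rho(\cdot)$ for the spectral radius, and $\|\m{x}\|_Q^2=\ip{\m{x}}{Q\m{x}}$ for any symmetric $Q$, definite or not. The Lagrangian is $L(\m{x},\lambda)=\theta(\m{x})-\ip{\lambda}{A\m{x}-b}$. As the analysis in \cite{BJP} also requires, we assume that the set $\C{M}^*$ of its saddle-points $\m{w}^*=(\m{x}^*;\lambda^*)$ in $\C{M}=\C{X}\times\Lambda$ is nonempty.

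We study the following scheme. The method of \cite{BJP} is the case $\alpha=1$, $Q\succ\m{0}$, $\gamma_k\equiv\gamma$, and we keep the name P-rALM.
\begin{center}
\fbox{\parbox{0.94\textwidth}{
\[
\begin{array}{l}
\textbf{Initialize } \m{w}^0=(\m{x}^0;\lambda^0);\ \text{take } r>0,\ \alpha>0 \text{ and } Q=Q\tr \text{ with } G:=rA\tr A+Q\succ\m{0};\\[1mm]
\textbf{For } k=0,1,2,\ldots\\
\quad \wt{\m{x}}^k=\arg\min\limits_{\m{x}\in\C{X}}\ L(\m{x},\lambda^k)+\frac r2\|A(\m{x}-\m{x}^k)\|^2+\frac12\|\m{x}-\m{x}^k\|_Q^2;\\[1mm]
\quad \wt\lambda^k=\C{P}_\Lambda\Big(\lambda^k-r\big[A\big(\wt{\m{x}}^k+\alpha(\wt{\m{x}}^k-\m{x}^k)\big)-b\big]\Big);\\[2mm]
\quad \m{w}^{k+1}=\m{w}^k+\gamma_k(\wt{\m{w}}^k-\m{w}^k),\ \text{ where } \wt{\m{w}}^k=(\wt{\m{x}}^k;\wt\lambda^k) \text{ and } \gamma_k>0;\\
\textbf{End for}
\end{array}
\]}}
\end{center}
The requirement $G\succ\m{0}$ makes the subproblem strongly convex and allows $G=\tau\m{I}$ for any $\tau>0$. The behavior of the scheme is governed by the normalized step size
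\[
s_0:=r\rho(AG^{-1}A\tr),
\]
and $Q\succ\m{0}$ is equivalent to $s_0<1$. The main theorem of \cite{BJP} (Theorem 2.1 there) gives convergence for $\alpha=1$, $s_0<1$ and $\gamma\in(0,2)$. It is accompanied by $\C{O}(1/k)$ bounds for the squared residual and for the ergodic gap.

The scheme is a preconditioned and relaxed form of the primal-dual hybrid gradient (PDHG) method of Chambolle and Pock \cite{CP}. For $\alpha=1$ and $s_0\le1$ it is a proximal point method \cite{HY12,Condat}. Beyond this range, the results closest to ours are the following.
For $\alpha=\gamma=1$, the tight condition is $s_0<4/3$; see \cite{HMY,HXY} for augmented Lagrangian methods and \cite{LY,MCJH} for PDHG.
For $\gamma=1$ and $\alpha>1/2$, Banert, Upadhyaya and Giselsson \cite{BUG} proved convergence and an ergodic rate under the tight condition $s_0<4/(1+2\alpha)$. Upadhyaya \cite{Up} gave a sufficient condition for $\gamma=1$ and $0<\alpha\le1/2$. All these conditions force $s_0<2$.
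When $Q$ is indefinite, the pointwise estimates used in \cite[Lemmas 2.4--2.5]{MCJH} control only the best iterate, unless strong convexity compensates. A modified metric is available for equality constraints with $\alpha=\gamma=1$ \cite[Section 4.2]{Jiang}.
Finally, He, Hou and Yuan \cite{HHY} showed that under-relaxation repairs the fully parallel splitting of the augmented Lagrangian method for equality constraints. Their scheme is a case of P-rALM in which $s_0$ can be large (Section \ref{sec3}).

We find the exact amount of relaxation that a given step size permits. Throughout, $s$ is any number with
\begin{equation}\label{gbar}
s\ge s_0,\quad s>1/\alpha,\qquad\text{and}\qquad \bg:=1+\alpha-\sqrt{(1+\alpha)^2-4/s}.
\end{equation}
When $\alpha s_0>1$, the best choice is $s=s_0$. Our results have four parts.
\begin{itemize}
\item \emph{Arbitrary step sizes.} P-rALM converges from every starting point if $\gamma_k\in(0,\bg]$ and $\sum_k\gamma_k(\bg-\gamma_k)=\infty$ (Theorem \ref{thm1}). This has the form of the classical condition for Krasnoselskii--Mann iterations \cite{Gr}; see \cite{Sa} for an analogue for extended Douglas--Rachford splitting. The statement is false for general monotone operators (Remark \ref{rem-mono}), so the proof has to use function values.

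\item \emph{Exactness.} For every $(A,r,Q,\alpha)$ with $\alpha s_0>1$, the threshold cannot be raised (Theorem \ref{thm4}). A constant factor $\gamma<2\min\{1,\alpha\}$ works for all problems if and only if $s_0<4/[\gamma(2+2\alpha-\gamma)]$ (Corollary \ref{cor2}). In Euclidean spaces this contains the convergence theorems of \cite{BJP} and \cite{BUG}.

\item \emph{Rates on the whole range.} For each constant $\gamma<\bg$, the squared KKT residual of the \emph{last} iterate is $o(1/k)$ (Theorem \ref{thm2}). To our knowledge this is new even for $\gamma=1$, in the generality of \cite{BUG}. The ergodic rate holds as well (Theorem \ref{thm3}), and so does linear convergence under a local error bound (Corollary \ref{cor1}).

\item \emph{No dependence on $\rho(A\tr A)$.} Two rules for $\gamma_k$ that use no information on $s_0$ give convergence for all $r>0$, $\alpha>0$ and $G\succ\m{0}$ (Section \ref{sec23}).
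\end{itemize}
We make no claim when $\alpha<1$, $\alpha s_0\le1$ and $\gamma\ge2\alpha$, a regime that includes the one studied in \cite{Up}. The last-iterate rate is proved for constant factors only, and the constants in our estimates are not optimized.

Section \ref{sec2} contains the convergence analysis, Section \ref{sec3} treats multi-block problems, and the appendix states the results for PDHG.

\section{Convergence analysis of P-rALM}\label{sec2}
We measure distances with $W=\operatorname{diag}(G,\frac1r\m{I})$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\alpha,s)$ and may change from line to line.

\subsection{Variational characterization}
Fix $\m{w}^*\in\C{M}^*$ and introduce the centered and scaled quantities
\[
x=G^{1/2}(\m{x}-\m{x}^*),\qquad y=r^{-1/2}(\lambda-\lambda^*),\qquad w=(x,y),\qquad K=r^{1/2}AG^{-1/2}.
\]
Then $\|w\|=\|\m{w}-\m{w}^*\|_W$ and $\|K\|^2=s_0\le s$. Put $f(x)=L(\m{x},\lambda^*)-L(\m{x}^*,\lambda^*)$ for $\m{x}\in\C{X}$ and $g(y)=L(\m{x}^*,\lambda^*)-L(\m{x}^*,\lambda)$ for $\lambda\in\Lambda$, with the value $+\infty$ elsewhere. These functions are closed, convex and nonnegative, $f(0)=g(0)=0$, and on $\C{M}$
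\begin{equation}\label{Lnorm}
L(\m{x},\lambda)-L(\m{x}^*,\lambda^*)=f(x)-\ip{y}{Kx}-g(y).
\end{equation}

By a \emph{state} we mean any quadruple $z=(x,y,p,q)$. To it we attach $w=(x,y)$, $d=(p,q)$ and
\begin{equation}\label{state}
\begin{gathered}
\wt x=x+p,\qquad \wt y=y+q,\qquad u=K\tr y-p,\qquad v=-K(\wt x+\alpha p)-q,\\
\sigma(z)=\ip{u}{\wt x}+\ip{v}{\wt y}.
\end{gathered}
\end{equation}
By the optimality conditions of its two subproblems, P-rALM generates states $z_k$ with
\begin{equation}\label{incl}
u_k\in\partial f(\wt x_k),\qquad v_k\in\partial g(\wt y_k),\qquad w_{k+1}=w_k+\gamma_kd_k,
\end{equation}
and $\|d_k\|=\|\wt{\m{w}}^k-\m{w}^k\|_W$. The map $\m{w}^k\mapsto\wt{\m{w}}^k$ is continuous, and its fixed points are the points of $\C{M}^*$.

Since $\alpha s>1$, we have $0<\bg<2\min\{1,\alpha\}$. Set
\[
\eta=\bg/2\in(0,1),\qquad \xi=\alpha-\eta>0,\qquad \epsilon=1/s,\qquad a=1+\alpha-2\epsilon .
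\]
The definition of $\bg$ gives
\begin{equation}\label{par}
\epsilon=\eta(1+\xi),\qquad \alpha-\epsilon=\xi(1-\eta)>0,\qquad a=1-\eta+\xi(1-2\eta).
\end{equation}
We distinguish two regimes, with the following constants:
\[
\begin{array}{lllll}
\text{(I)}& \bg\le1:\quad&\kappa=a,&\mu=0,&\nu=2(\alpha-\epsilon);\\
\text{(II)}& \bg>1:&\kappa=1-\alpha,\quad&\mu=2\eta\xi,\quad&\nu=0.
\end{array}
\]
In both regimes
\begin{equation}\label{signs}
\nu=\kappa+\alpha-1\ge0,\qquad \mu\ge0,\qquad \kappa+\mu/\gamma>0\quad\text{for all }\gamma\in(0,\bg].
\end{equation}
Indeed, $\kappa\ge1-\eta$ in (I), and $\kappa+\mu/\gamma\ge1-\alpha+\xi=1-\eta$ in (II). Finally, define the quadratic form
\[
S(z)=H(w)+\frac a2\|p\|^2+\kappa\ip{u}{p},\qquad\text{where}\quad H(w)=\frac12\|x\|^2+\frac12\|y\|^2+\ip{Kx}{y}.
\]
The form $H$ is the one used in \cite{BJP}, and it is indefinite once $s_0>1$.

The next two lemmas do not use the inclusions in (\ref{incl}). They hold for states in arbitrary real Hilbert spaces and for any linear $K$ with $\|K\|^2\le s$. We need this generality for the last-iterate rate.

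\begin{lemma}\label{lem1}
Let $\gamma\in(0,\bg]$, and let $z,z^+$ be states with $w^+=w+\gamma d$. Then
\begin{equation}\label{key}
\begin{split}
\Delta:={}&S(z^+)-S(z)+\gamma\sigma(z)+\nu\gamma\ip{u}{p}
+\Big(\kappa+\frac\mu\gamma\Big)\ip{u}{\wt x-\wt x^+}+\frac\mu\gamma\ip{u^+}{\wt x^+-\wt x}\\
\le{}&-c\,\gamma(\bg-\gamma)\|d\|^2 .
\end{split}
\end{equation}
\end{lemma}
Proof. Put $h=K\tr q$ and $\delta=(p^+-p)/\gamma$. Then $\wt x^+-\wt x=\gamma(p+\delta)$ and $u^+-u=\gamma(h-\delta)$. Expanding by means of (\ref{state}) gives
\begin{align*}
&\tfrac1\gamma\big[H(w^+)-H(w)\big]+\sigma(z)+(\alpha-1)\ip{u}{p}\\
&\hspace{3cm}=-(\alpha-\tfrac\gamma2)\|p\|^2-(1-\tfrac\gamma2)\|q\|^2-(1+\alpha-\gamma)\ip{p}{h},\\
&\tfrac1{2\gamma}\big[\|p^+\|^2-\|p\|^2\big]=\ip{p}{\delta}+\tfrac\gamma2\|\delta\|^2,\\
&\tfrac1\gamma\big[\ip{u^+}{p^+}-\ip{u}{p}+\ip{u}{\wt x-\wt x^+}\big]+\ip{u}{p}=\ip{h-\delta}{p+\gamma\delta},\\
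&\tfrac1{\gamma^2}\big[\ip{u}{\wt x-\wt x^+}+\ip{u^+}{\wt x^+-\wt x}\big]=\ip{h-\delta}{p+\delta}.
\end{align*}
Add these four identities with the weights $1,a,\kappa,\mu$. Since $\nu=\kappa+\alpha-1$, the result is
\begin{equation}\label{ident}
\Delta/\gamma=-\Psi_\gamma-(1-\tfrac\gamma2)\big(\|q\|^2-\epsilon\|h\|^2\big),
\end{equation}
where
\begin{align*}
\Psi_\gamma={}&(\alpha-\tfrac\gamma2)\|p\|^2+(1-\tfrac\gamma2)\epsilon\|h\|^2+(\kappa\gamma+\mu-\tfrac{a\gamma}2)\|\delta\|^2\\
&+(1+\alpha-\gamma-\kappa-\mu)\ip{p}{h}+(\kappa-a+\mu)\ip{p}{\delta}-(\kappa\gamma+\mu)\ip{h}{\delta}.
\end{align*}
For fixed vectors $p,h,\delta$, this expression is affine in $\gamma$, so it suffices to examine it at $\gamma=0$ and $\gamma=\bg=2\eta$. Comparing coefficients with the help of (\ref{par}), we find in regime (I)
\[
\Psi_{\bg}=\xi\|p+\eta h\|^2+a\eta\|h-\delta\|^2,\qquad
\Psi_0=\epsilon\|p+h\|^2+(\alpha-\epsilon)\|p\|^2 .
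\]
In regime (II), where $\frac12<\eta<1$, we find
\begin{align*}
\Psi_{\bg}&=\eta(1-\eta)\|h-\delta\|^2+\frac{\xi(1-\eta)}{\eta}\|p+\eta h\|^2+\frac{\xi(2\eta-1)}{\eta}\|p+\eta\delta\|^2,\\
\Psi_0&=\eta\|p+h\|^2+\xi\|p+(1-\eta)h+(2\eta-1)\delta\|^2+\xi\|\eta h-\delta\|^2\\
&\quad+\xi(1-\eta)(2\eta-1)\big(\|h-\delta\|^2+\|\delta\|^2\big).
\end{align*}
In both regimes $\Psi_{\bg}\ge0$ and $\Psi_0\ge c(\|p\|^2+\epsilon\|h\|^2)$ for some $c\in(0,1]$. Hence $\Psi_\gamma\ge c(1-\gamma/\bg)(\|p\|^2+\epsilon\|h\|^2)$. Moreover $\|q\|^2\ge\epsilon\|h\|^2$ and $1-\gamma/2\ge1-\gamma/\bg$. So (\ref{ident}) yields $\Delta/\gamma\le-c(1-\gamma/\bg)\|d\|^2$. $\hfill\blacksquare$

\begin{lemma}\label{lem2}
Let $z$ be a state, and let $\varphi,\psi$ be real numbers with $0\le\varphi\le\ip{u}{\wt x}$. In regime (I), assume also that $\psi\ge\max\{0,\varphi-\ip{u}{p}\}$. Then $\|\wt x\|+\|u\|+\|p\|\le C\|w\|$ and
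\begin{equation}\label{coerc}
c\|w\|^2\le S(z)-\kappa\varphi+\nu\psi\le C\|w\|^2+\nu\psi .
\end{equation}
\end{lemma}
Proof. From $\wt x+u=x+K\tr y$ and $\ip{u}{\wt x}\ge0$ we get $\|\wt x\|^2+\|u\|^2\le\|x+K\tr y\|^2$. This gives the first claim and the upper bound in (\ref{coerc}).

For the lower bound, let $\ell=\varphi-\ip{u}{p}$. Using $\ip{Kx}{y}=\ip{x}{u+p}$ and $1-\kappa=\alpha-\nu$, we obtain
\[
S(z)-\kappa\varphi+\nu\psi=\frac12\|\wt x\|^2+\frac12\|y\|^2+\frac{a-1}2\|p\|^2+\big(\ip{u}{\wt x}-\varphi\big)+(\alpha-\nu)\ell+\nu\psi .
\]
Put $\vartheta=\alpha-\nu/2\ge0$. The assumptions give $\nu\psi\ge\nu\ell/2$, and therefore
\[
(\alpha-\nu)\ell+\nu\psi\ge\vartheta\ell\ge-\vartheta\ip{u}{p}\ge\vartheta\|p\|^2-\vartheta\sqrt s\,\|y\|\|p\|.
\]
It follows that
\[
S(z)-\kappa\varphi+\nu\psi\ge\frac12\|\wt x\|^2+\frac12\|y\|^2+\frac{a-1+2\vartheta}2\|p\|^2-\vartheta\sqrt s\,\|y\|\|p\|.
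\]
The right-hand side is a positive definite form in $(\|\wt x\|,\|y\|,\|p\|)$ provided that
\begin{equation}\label{det}
\epsilon(a-1+2\vartheta)-\vartheta^2>0 .
\end{equation}
In regime (I) we have $\vartheta=\epsilon$, and this number equals $\epsilon(\alpha-\epsilon)>0$. In regime (II) we have $\vartheta=\alpha$, and it equals $(\alpha-\epsilon)(2\epsilon-\alpha)$, where $2\epsilon-\alpha=\eta+\xi(2\eta-1)>0$. Since $x=\wt x-p$, the lower bound follows. $\hfill\blacksquare$

\subsection{Convergence and convergence rates}
We first use the two lemmas with function values in the roles of $\varphi$ and $\psi$. Lyapunov functions for PDHG that contain a function value appear in \cite{BUG,Up}. Ours is essentially $H(w)+(\alpha-1)f(x)$ plus $a$ times the decrease achieved in the $\m{x}$-subproblem when $\bg\le1$. That decrease is a regularized gap function in the sense of Fukushima \cite{Fu}.

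\begin{theorem}\label{thm1}
Let $\gamma_k\in(0,\bg]$ for all $k$. For every $\m{w}^0\in\C{R}^{n+m}$ and every $\m{w}^*\in\C{M}^*$, the iterates of P-rALM satisfy
\begin{equation}\label{main}
\sup_{k\ge0}\|\m{w}^k-\m{w}^*\|_W^2+\sum_{k=0}^\infty\gamma_k(\bg-\gamma_k)\|\wt{\m{w}}^k-\m{w}^k\|_W^2\le C\|\m{w}^0-\m{w}^*\|_W^2 .
\end{equation}
If $\sum_k\gamma_k(\bg-\gamma_k)=\infty$, then $\m{w}^k$ and $\wt{\m{w}}^k$ converge to a point $\m{w}^\infty\in\C{M}^*$.
\end{theorem}
Proof. Let $\ell_j(\cdot)=f(\wt x_j)+\ip{u_j}{\cdot-\wt x_j}$. By (\ref{incl}) we have $\ell_j\le f$. Evaluating at $0$ gives
\begin{equation}\label{basic}
0\le f(\wt x_j)\le\ip{u_j}{\wt x_j}\qquad\text{and}\qquad \ell_j(\cdot)\le\ip{u_j}{\cdot}.
\end{equation}
Likewise $\ip{v_j}{\wt y_j}\ge0$, so $\sigma(z_j)\ge0$.

The value $f(x_k)$ may be infinite, so we work with a finite minorant of $f$. Fix $N$, let $f_N=\max\{0,\ell_0,\ldots,\ell_N\}\le f$, and for $k\le N$ put
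\[
V_k=S(z_k)-\kappa f(\wt x_k)+\nu f_N(x_k),\qquad B_k^N=f_N(x_k)-\ell_k(x_k)\ge0 .
\]
Since $\ell_k(x_k)=f(\wt x_k)-\ip{u_k}{p_k}$, Lemma \ref{lem2} applies with $\varphi=f(\wt x_k)$ and $\psi=f_N(x_k)$. Thus $V_k\ge c\|w_k\|^2$ and $\|u_k\|\le C\|w_k\|$.

The subgradient inequality gives
\[
\ip{u_k}{\wt x_k-\wt x_{k+1}}\ge f(\wt x_k)-f(\wt x_{k+1}),\qquad
\ip{u_{k+1}}{\wt x_{k+1}-\wt x_k}\ge f(\wt x_{k+1})-f(\wt x_k).
\]
In regime (I) we have $\gamma_k\le1$, so $f_N(x_{k+1})\le(1-\gamma_k)f_N(x_k)+\gamma_kf(\wt x_k)$. Equivalently,
\[
\gamma_k\ip{u_k}{p_k}\ge f_N(x_{k+1})-f_N(x_k)+\gamma_kB^N_k .
\]
In regime (II) this inequality is not needed, because $\nu=0$. By (\ref{signs}), we may insert these bounds into (\ref{key}) to get
\begin{equation}\label{descent}
V_{k+1}+\gamma_k\sigma(z_k)+\nu\gamma_kB_k^N+c\gamma_k(\bg-\gamma_k)\|d_k\|^2\le V_k,\qquad 0\le k<N.
\end{equation}

Let $R=\|w_0\|$ and $M_N=\max_{k\le N}\|w_k\|$. By (\ref{basic}), $f_N(x_0)\le CRM_N$. Hence (\ref{coerc}) and (\ref{descent}) give
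\[
cM_N^2\le V_0\le C(R^2+RM_N).
\]
So $M_N\le CR$ and $V_0\le CR^2$, uniformly in $N$. In particular $\{u_k\}$ is bounded, and $\hat f=\sup_Nf_N$ is a finite convex function with $\ell_j\le\hat f\le f$ for all $j$. Put $B_k=\hat f(x_k)-\ell_k(x_k)\ge0$. Summing (\ref{descent}) and letting $N\to\infty$ proves (\ref{main}), together with
\begin{equation}\label{sums}
\sum_{k=0}^\infty\gamma_k\big(\sigma(z_k)+\nu B_k\big)\le CR^2 .
\end{equation}

Now let $\sum_k\gamma_k(\bg-\gamma_k)=\infty$. By (\ref{main}) there are indices $k_j\to\infty$ such that $d_{k_j}\to0$ and $\m{w}^{k_j}$ has a limit $\m{w}^\infty$. This limit is a fixed point of $\m{w}\mapsto\wt{\m{w}}$, so $\m{w}^\infty\in\C{M}^*$. Apply (\ref{main}) with $\m{w}^*=\m{w}^\infty$ to the iteration started at $\m{w}^{k_j}$. It gives $\sup_{k\ge k_j}\|\m{w}^k-\m{w}^\infty\|_W\le C\|\m{w}^{k_j}-\m{w}^\infty\|_W\to0$. By continuity, $\wt{\m{w}}^k\to\m{w}^\infty$ as well. $\hfill\blacksquare$

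\begin{remark}\label{rem-mono}
Monotonicity alone cannot give Theorem \ref{thm1}. Identify $\C{R}^2$ with $\mathbb{C}$, take $K=\sqrt s\,\m{I}$, and replace $\partial f$ and $\partial g$ in (\ref{incl}) by multiplication by $2i$, which is maximally monotone. Then $w\mapsto\wt w$ is a linear map on $\mathbb{C}^2$ with trace $2\zeta-(1+\alpha)s\zeta^2$, where $\zeta=1/(1+2i)$. The real part of this trace is $\frac25+\frac3{25}(1+\alpha)s$. For large $s$, some eigenvalue therefore has real part above $1$, and no choice of positive relaxation factors gives convergence to the solution.
\end{remark}

We turn to the last iterate. With $\C{N}$ denoting the normal cone, the KKT residual at $\m{w}\in\C{M}$ is
\[
\Res(\m{w})=\min\Big\{\|\m{e}\|_{W^{-1}}\ \Big|\ \m{e}\in\big(\partial\theta(\m{x})+\C{N}_{\C{X}}(\m{x})-A\tr\lambda\big)\times\big(\C{N}_\Lambda(\lambda)+A\m{x}-b\big)\Big\}.
\]
The argument in \cite[Remark 2.1]{BJP} rests on the monotonicity of the residual in the norm defined by $H$, and this norm no longer exists when $s_0>1$. Instead, we compare the $k$-th state with \emph{all later states}, using geometric weights. The weighted differences form a state in a larger space, to which Lemmas \ref{lem1} and \ref{lem2} apply again. Geometrically weighted sums of subgradient inequalities are a standard device in the theory of Zames--Falb multipliers \cite{ZF,LRP}. The final step, from a monotone summable sequence to a little-$o$ rate, is as in \cite{DY}.

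\begin{theorem}\label{thm2}
Let $\gamma_k\equiv\gamma\in(0,\bg)$. There is a constant $C$, depending only on $(\alpha,s,\gamma)$, such that
\begin{equation}\label{last}
\|\wt{\m{w}}^k-\m{w}^k\|_W^2+\Res(\wt{\m{w}}^k)^2\le\frac{C\dist_W^2(\m{w}^0,\C{M}^*)}{k+1}\qquad\text{for every }k\ge0 .
\end{equation}
Moreover, the left-hand side is $o(1/k)$.
\end{theorem}
Proof. In this proof, constants may also depend on $\gamma$. We keep $\ell_j$, $\hat f$, $B_k$ and $R$ from the previous proof, with $\m{w}^*$ the saddle-point nearest to $\m{w}^0$. By (\ref{state}),
\begin{equation}\label{kkt}
u_k-K\tr\wt y_k=-(p_k+K\tr q_k),\qquad v_k+K\wt x_k=-(q_k+\alpha Kp_k).
\end{equation}
Together with (\ref{incl}), this shows $\Res(\wt{\m{w}}^k)\le C\|d_k\|$. So it suffices to bound $\|d_k\|$.

\emph{Step 1: the lifted states.} Choose $t>0$ so small that
\begin{equation}\label{tsmall}
t\le\gamma/2\qquad\text{and}\qquad t\,(\kappa+2\mu/\gamma+4\nu)\le\gamma,
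\end{equation}
and let $\omega=1/(1+t)$. Sums over $l$ run over $l\ge1$; thus $\sum_l\omega^l=1/t$. Consider the Hilbert spaces of sequences with inner product $\sum_l\omega^l\ip{\cdot}{\cdot}$, on which $K$ acts componentwise. The states $z_k$ are bounded by Theorem \ref{thm1}. Hence
\[
Z_k=(X_k,Y_k,P_k,Q_k):=(z_k-z_{k+l})_{l\ge1}
\]
is a state in these spaces. By linearity, its attached vectors are $\wt X_k=(\wt x_k-\wt x_{k+l})_l$ and $U_k=(u_k-u_{k+l})_l$. Because $\gamma$ is constant, $(X_{k+1},Y_{k+1})=(X_k,Y_k)+\gamma(P_k,Q_k)$. So Lemma \ref{lem1} applies to the pair $Z_k,Z_{k+1}$.

Define the bounded nonnegative numbers
\[
D(i,j)=f(\wt x_i)-\ell_j(\wt x_i),\qquad E(i,j)=\hat f(x_i)-\ell_j(x_i).
\]
They satisfy $D(i,i)=0$ and $E(i,i)=B_i$. Since $\ell_i-\ell_j$ is affine with gradient $u_i-u_j$,
\begin{align}
\ip{u_i-u_j}{\wt x_{i'}-\wt x_{j'}}&=D(i',j)+D(j',i)-D(i',i)-D(j',j),\label{fourD}\\
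\ip{u_i-u_j}{x_i-x_j}&=E(i,j)+E(j,i)-B_i-B_j.\label{fourE}
\end{align}
Put
\begin{align*}
\varphi_k&=\textstyle\sum_l\omega^lD(k,k+l),&\varphi_k'&=\textstyle\sum_l\omega^lD(k+l,k),\\
\psi_k&=\textstyle\sum_l\omega^lE(k,k+l),&\psi_k'&=\textstyle\sum_l\omega^lE(k+l,k).
\end{align*}

\emph{Step 2: substitutes for the subgradient inequalities.} By (\ref{fourD}) and the monotonicity of $\partial g$,
\begin{equation}\label{s1}
\sigma(Z_k)\ge\ip{U_k}{\wt X_k}=\varphi_k+\varphi_k'.
\end{equation}
Dropping the two subtracted terms in (\ref{fourD}) and shifting the summation index gives
\begin{align*}
\ip{U_k}{\wt X_{k+1}}&\le\textstyle\sum_l\omega^l\big[D(k+1,k+l)+D(k+l+1,k)\big]\le\varphi_{k+1}+(1+t)\varphi_k',\\
\ip{U_{k+1}}{\wt X_k}&\le\textstyle\sum_l\omega^l\big[D(k,k+l+1)+D(k+l,k+1)\big]\le(1+t)\varphi_k+\varphi_{k+1}'.
\end{align*}
With the equality in (\ref{s1}), these become
\begin{equation}\label{s2}
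\ip{U_k}{\wt X_k-\wt X_{k+1}}\ge\varphi_k-\varphi_{k+1}-t\varphi_k',\qquad
\ip{U_{k+1}}{\wt X_{k+1}-\wt X_k}\ge\varphi_{k+1}-\varphi_k-t\varphi_k .
\end{equation}

\emph{Step 3: a substitute for convexity, needed only in regime (I).} Here $\gamma<1$. Since $\hat f$ is convex and $\hat f\le f$,
\begin{equation}\label{jensen}
E(i+1,j)\le(1-\gamma)E(i,j)+\gamma D(i,j).
\end{equation}
In particular $E(k+1,k)\le B_k$. Summing (\ref{jensen}) over $(i,j)=(k+l,k)$ with weights $\omega^l$ gives
\[
\gamma(\varphi_k'-\psi_k')\ge\textstyle\sum_l\omega^lE(k+l+1,k)-\psi_k'=t\psi_k'-E(k+1,k)\ge-B_k .
\]
By (\ref{fourE}), $\ip{U_k}{X_k}\le\psi_k+\psi_k'-B_k/t$. Since $P_k=\wt X_k-X_k$ and $t\le\gamma$, we conclude that
\begin{equation}\label{s3}
\ip{U_k}{P_k}\ge\varphi_k-\psi_k+(1/t-1/\gamma)B_k\ge\varphi_k-\psi_k .
\end{equation}
Summing (\ref{jensen}) over $(i,j)=(k,k+l)$ gives $\omega\psi_{k+1}\le(1-\gamma)\psi_k+\gamma\varphi_k$, and hence
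\[
\psi_{k+1}-\psi_k\le(\gamma-t)(\varphi_k-\psi_k)+2t\varphi_k .
\]
Multiply this by $\chi:=\gamma/(\gamma-t)\in[1,2]$ and use (\ref{s3}) to obtain
\begin{equation}\label{s4}
\gamma\ip{U_k}{P_k}\ge\chi(\psi_{k+1}-\psi_k)-4t\varphi_k .
\end{equation}

\emph{Step 4: a monotone majorant of the residual.} In both regimes let
\[
F_k=S(Z_k)-\kappa\varphi_k+\nu\chi\psi_k,\qquad e_k=\|X_k\|^2+\|Y_k\|^2=\textstyle\sum_l\omega^l\|w_k-w_{k+l}\|^2 .
\]
Insert (\ref{s1}), (\ref{s2}) and, if $\nu>0$, (\ref{s4}) into Lemma \ref{lem1}. By (\ref{signs}) and (\ref{tsmall}),
\[
F_{k+1}-F_k\le-\big[\gamma-t(\mu/\gamma+4\nu)\big]\varphi_k-\big[\gamma-t(\kappa+\mu/\gamma)\big]\varphi_k'\le0 .
\]
By (\ref{s1}) and (\ref{s3}), Lemma \ref{lem2} applies to $Z_k$ with $\varphi=\varphi_k$ and $\psi=\chi\psi_k$. It gives $\|U_k\|^2+\|\wt X_k\|^2\le Ce_k$ and
\begin{equation}\label{sandwich}
c\,\omega\gamma^2\|d_k\|^2\le c\,e_k\le F_k\le Ce_k+2\nu\psi_k .
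\end{equation}

\emph{Step 5: summability.} We have $E(k,j)=B_k+D(k,j)-\ip{u_k-u_j}{p_k}$, and so
\[
\psi_k\le B_k/t+\varphi_k+t^{-1/2}\|U_k\|\|p_k\|\le C(B_k+e_k).
\]
Also, $\|w_k-w_{k+l}\|^2\le l\gamma^2\sum_{i=k}^{k+l-1}\|d_i\|^2$ gives $\sum_ke_k\le\gamma^2\big(\sum_ll^2\omega^l\big)\sum_i\|d_i\|^2$. Thus (\ref{main}), (\ref{sums}) and (\ref{sandwich}) imply $\sum_kF_k\le CR^2$. As $\{F_k\}$ is nonnegative and nonincreasing, $(k+1)F_k\le CR^2$ and $kF_k\le2\sum_{j\ge\lfloor k/2\rfloor}F_j\to0$. The lower bound in (\ref{sandwich}) completes the proof. $\hfill\blacksquare$

\begin{corollary}\label{cor1}
In the setting of Theorem \ref{thm2}, suppose that $\dist_W(\m{w},\C{M}^*)\le\zeta\Res(\m{w})$ for some $\zeta>0$ and all $\m{w}\in\C{M}$ near $\m{w}^\infty$. Then $\m{w}^k\to\m{w}^\infty$ R-linearly.
\end{corollary}
Proof. Let $j$ be large and apply (\ref{last}) to the iteration started at $\m{w}^j$. For all $k\ge0$,
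\[
\dist_W(\m{w}^{j+k},\C{M}^*)\le\|d_{j+k}\|+\zeta\Res(\wt{\m{w}}^{j+k})\le\frac{C(1+\zeta)}{\sqrt{k+1}}\dist_W(\m{w}^j,\C{M}^*).
\]
So the distance to $\C{M}^*$ is halved within a fixed number of steps. By (\ref{main}), $\|\m{w}^i-\m{w}^\infty\|_W\le C\dist_W(\m{w}^j,\C{M}^*)$ for all $i\ge j$, and the claim follows. $\hfill\blacksquare$

\medskip
The ergodic rate needs only the estimates at one saddle-point; a related transfer from Lyapunov descent to gap bounds is used in \cite{DaiYan}. Let
\[
\Gamma_T=\sum_{k=0}^T\gamma_k,\qquad (\m{x}_T;\lambda_T)=\frac1{\Gamma_T}\sum_{k=0}^T\gamma_k\wt{\m{w}}^k .
\]

\begin{theorem}\label{thm3}
Let $\gamma_k\in(0,\bg]$, $\m{w}^*\in\C{M}^*$ and $R=\|\m{w}^0-\m{w}^*\|_W$. Then
\begin{equation}\label{erg}
L(\m{x}_T,\lambda)-L(\m{x},\lambda_T)\le\frac{CR\,\big(R+\|\m{w}-\m{w}^*\|_W\big)}{\Gamma_T},\qquad\forall\,\m{w}\in\C{M}.
\end{equation}
Consequently, $|\theta(\m{x}_T)-\theta(\m{x}^*)|$ and the constraint violation $\|\C{P}_\Lambda(b-A\m{x}_T)\|$ are $\C{O}(1/\Gamma_T)$.
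\end{theorem}
Proof. By (\ref{Lnorm}), (\ref{incl}) and (\ref{kkt}),
\begin{align*}
L(\wt{\m{x}}^k,\lambda)-L(\m{x},\wt\lambda^k)
&\le\ip{u_k}{\wt x_k-x}+\ip{v_k}{\wt y_k-y}-\ip{y}{K\wt x_k}+\ip{\wt y_k}{Kx}\\
&=\sigma(z_k)+\ip{p_k+K\tr q_k}{x}+\ip{q_k+\alpha Kp_k}{y}.
\end{align*}
Multiply by $\gamma_k$ and sum. The first terms contribute at most $CR^2$ by (\ref{sums}). The others contribute at most $CR\|w\|$, because $\sum_{k\le T}\gamma_kd_k=w_{T+1}-w_0$ has norm at most $CR$. Jensen's inequality gives (\ref{erg}).

Let $\pi_T=\|\C{P}_\Lambda(b-A\m{x}_T)\|$. In (\ref{erg}) take $\m{x}=\m{x}^*$, use $L(\m{x}^*,\lambda_T)\le\theta(\m{x}^*)$, and maximize over $\lambda\in\Lambda$ with $\|\lambda\|\le\|\lambda^*\|+1$. This gives $\theta(\m{x}_T)-\theta(\m{x}^*)+(\|\lambda^*\|+1)\pi_T\le\C{O}(1/\Gamma_T)$. The saddle-point property gives $\theta(\m{x}_T)-\theta(\m{x}^*)\ge-\|\lambda^*\|\pi_T$. The two inequalities prove the last claim. $\hfill\blacksquare$

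\medskip
Sharpness is shown on the bilinear example, which is used for $\gamma=1$ in \cite{LY,MCJH,BUG}.

\begin{theorem}\label{thm4}
Let $(A,r,Q,\alpha)$ satisfy $G\succ\m{0}$ and $\alpha s_0>1$, and take $s=s_0$. Consider (\ref{prob}) with $\theta=0$, $\C{X}=\C{R}^n$ and the constraint $A\m{x}=\m{0}$. There is a starting point from which P-rALM does not converge to a saddle-point in either of the following situations:
\begin{itemize}
\item[(a)] $\gamma_k\ge\bg$ for all $k$;
\item[(b)] $\gamma_k\in(0,\bg]\setminus\{\bg/2\}$ for all $k$, and $\sum_k\gamma_k(\bg-\gamma_k)<\infty$.
\end{itemize}
\end{theorem}
Proof. Take $\m{w}^*=\m{0}$, so that $f=g=0$ and $u_k=v_k=0$. A pair of singular vectors of $K$ with singular value $\varsigma$ spans an invariant plane, on which
\[
d_k=M_\varsigma w_k,\qquad M_\varsigma=\left[\begin{array}{cc}0&\varsigma\\-\varsigma&-(1+\alpha)\varsigma^2\end{array}\right].
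\]
The characteristic polynomial of $M_\varsigma$ is $\beta^2+(1+\alpha)\varsigma^2\beta+\varsigma^2$. For $\varsigma^2=s_0$, it has the root $\beta=-2/\bg$ by (\ref{par}). Starting from a corresponding eigenvector, we have $d_k=-(2/\bg)w_k$ and
\[
\|w_k\|^2=\|w_0\|^2\prod_{j<k}\Big(1-\frac{4\gamma_j(\bg-\gamma_j)}{\bg^2}\Big).
\]
In both situations the product is bounded away from zero. Hence $d_k\not\to0$, which excludes convergence to a saddle-point. $\hfill\blacksquare$

\begin{corollary}\label{cor2}
Fix $(A,r,Q,\alpha)$ with $G\succ\m{0}$, and let $\gamma_k\equiv\gamma\in(0,2\min\{1,\alpha\})$. Then P-rALM converges to a saddle-point, for every starting point and every problem (\ref{prob}) with matrix $A$ and $\C{M}^*\ne\emptyset$, if and only if
\begin{equation}\label{iff}
\gamma(2+2\alpha-\gamma)\,s_0<4 .
\end{equation}
In that case (\ref{last}) and (\ref{erg}) hold for a suitable $s$.
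\end{corollary}
Proof. The function $e(\gamma)=\gamma(2+2\alpha-\gamma)/4$ increases from $0$ to $\alpha$ on $[0,2\min\{1,\alpha\}]$, and $e(\bg)=1/s$. If (\ref{iff}) holds, choose $s$ with $\max\{s_0,1/\alpha\}<s<1/e(\gamma)$. Then $\gamma<\bg$, and Theorems \ref{thm1}--\ref{thm3} apply. If (\ref{iff}) fails, then $s_0\ge1/e(\gamma)>1/\alpha$. For $s=s_0$ we get $\gamma\ge\bg$, and Theorem \ref{thm4}(a) applies. $\hfill\blacksquare$

\begin{remark}
No constant $\gamma\ge2$ works for all problems, since $\C{X}=\{\m{0}\}$ and $b=\m{0}$ give $\m{x}^{k+1}=(1-\gamma)\m{x}^k$. So for $\alpha\ge1$, Corollary \ref{cor2} describes all admissible constant parameters with $G\succ\m{0}$. For $\alpha=1$ it replaces the hypothesis $Q\succ\m{0}$ of \cite{BJP} by $Q\succ-(1-\gamma/2)^2rA\tr A$.
\end{remark}

\begin{remark}
The order of the uniform bound (\ref{last}) is optimal. For large $k$, take the scalar version of the example above with $\varsigma^2=1/k$. The eigenvalues $\beta$ of $M_\varsigma$ are then nonreal, with $|\beta|^2=1/k$ and $|1+\gamma\beta|^2=1-\gamma(1+\alpha-\gamma)/k$. Hence $\|M_\varsigma(\m{I}+\gamma M_\varsigma)^k\|^2\ge c/k$, and some $w_0$ of norm one has $\|d_k\|^2\ge c/k$.
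\end{remark}

\subsection{Two special relaxation rules}\label{sec23}
With $G=\tau\m{I}$, the $\m{x}$-subproblem is a proximal step, and the hypothesis of \cite{BJP} becomes $\tau>r\rho(A\tr A)$. The two rules below need no such information. Backtracking methods \cite{Gold,MP} achieve this by changing the step sizes. Here $r$ and $G$ stay fixed at arbitrary values.

\medskip
\textbf{Case 1}: a prescribed sequence. Let $\gamma_k>0$, $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. Then $\gamma_k\le\bg/2$ from some index on, and Theorem \ref{thm1} applies from that index. So one fixed sequence, such as $\gamma_k=1/\log(k+3)$, gives convergence for all problems with $\C{M}^*\ne\emptyset$ and all $r>0$, $\alpha>0$ and $G\succ\m{0}$.

\medskip
\textbf{Case 2}: a computed factor. Computing the relaxation factor from the predictor is customary in contraction methods \cite{HY12,HHY}. Write $\m{p}=\wt{\m{x}}^k-\m{x}^k$ and $\m{q}=\wt\lambda^k-\lambda^k$. If both vanish, then $\m{w}^k\in\C{M}^*$ and we set $\gamma_k=1$. Otherwise let
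\begin{equation}\label{rule}
\gamma_k=\min\left\{1,\ \frac{\alpha\|\m{p}\|_G^2+\frac1r\|\m{q}\|^2}
{\|G\m{p}+A\tr\m{q}\|_{G^{-1}}^2+\frac1r\|\m{q}\|^2+\alpha\|A\tr\m{q}\|_{G^{-1}}^2}\right\}.
\end{equation}
For $G=\tau\m{I}$ this costs no additional matrix-vector product, because $A\tr\lambda^{k+1}=A\tr\lambda^k+\gamma_kA\tr\m{q}$.

\begin{theorem}\label{thm5}
For any $r>0$, $\alpha>0$ and $G\succ\m{0}$, P-rALM with the rule (\ref{rule}) converges to a point of $\C{M}^*$. Moreover,
\[
\gamma_k\ge\min\Big\{\frac\alpha2,\frac1{1+(2+\alpha)s_0}\Big\},\qquad
\sum_{k=0}^\infty\|\wt{\m{w}}^k-\m{w}^k\|_W^2\le C\dist_W^2(\m{w}^0,\C{M}^*),
\]
and (\ref{erg}) holds. In particular, the ergodic rate is $\C{O}(1/T)$.
\end{theorem}
Proof. In scaled variables, with $h=K\tr q$, the fraction in (\ref{rule}) has numerator $\alpha\|p\|^2+\|q\|^2$ and denominator $\|p+h\|^2+\|q\|^2+\alpha\|h\|^2$. The denominator is at most $2\|p\|^2+(1+(2+\alpha)s_0)\|q\|^2$, which gives the lower bound on $\gamma_k$.

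Now replace the constants of regime (I) by $a=\kappa=1+\alpha$, $\mu=0$ and $\nu=2\alpha$. The identity (\ref{ident}) used only $\nu=\kappa+\alpha-1$, so it remains valid for every $\gamma>0$. It now reads
\[
\Delta/\gamma=-\alpha\|p\|^2-\|q\|^2+\frac\gamma2\Big(\|p+h\|^2+\|q\|^2+\alpha\|h\|^2-(1+\alpha)\|h-\delta\|^2\Big).
\]
Under (\ref{rule}) this gives $\Delta\le-\frac{\gamma_k}2(\alpha\|p_k\|^2+\|q_k\|^2)\le-c\|d_k\|^2$. Lemma \ref{lem2} also remains valid: now $\vartheta=0$, and (\ref{det}) reads $\epsilon\alpha>0$. Since $\gamma_k\le1$, the proof of Theorem \ref{thm1} in regime (I) applies with $c\|d_k\|^2$ in place of $c\gamma_k(\bg-\gamma_k)\|d_k\|^2$. Its restart argument is legitimate because (\ref{rule}) depends only on $\m{w}^k$. We obtain convergence, the stated summability, the bound $\sup_k\|w_k\|\le CR$, and (\ref{sums}). The last two facts are all that the proof of (\ref{erg}) requires. $\hfill\blacksquare$

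\section{Extensions to multi-block problems}\label{sec3}
Consider the separable problem with $N\ge2$ blocks
\[
\min\Big\{\sum_{i=1}^N\theta_i(\m{x}_i)\ \Big|\ \sum_{i=1}^NA_i\m{x}_i=b~(\text{or}\ge b),\ \m{x}_i\in\C{X}_i\Big\}.
\]
It is of the form (\ref{prob}) with $A=[A_1,\ldots,A_N]$. For $G=\operatorname{diag}(G_1,\ldots,G_N)$ with $G_i\succ\m{0}$, the $\m{x}$-subproblem splits into $N$ parallel subproblems, and $s_0=r\rho\big(\sum_iA_iG_i^{-1}A_i\tr\big)$. The method PD-rALM of \cite{BJP} takes $G_i\succ r_iA_i\tr A_i$ and $r=(\sum_i1/r_i)^{-1}$, which enforces $s_0<1$. By Section \ref{sec2}, the matrices $G_i$ and the dual step $r$ can be chosen freely, provided that the relaxation follows Theorem \ref{thm1} or (\ref{rule}).

As an example, take equality constraints and matrices $A_i$ of full column rank. The relaxed full Jacobian splitting of the augmented Lagrangian method, with multiplier $\m{y}$, is
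\begin{equation}\label{jac}
\left\{\begin{array}{l}
\wt{\m{x}}_i^k=\arg\min\limits_{\m{x}_i\in\C{X}_i}\theta_i(\m{x}_i)-\ip{\m{y}^k}{A_i\m{x}_i}+\frac r2\big\|A_i(\m{x}_i-\m{x}_i^k)+A\m{x}^k-b\big\|^2,\quad i=1,\ldots,N,\\[1mm]
\wt{\m{y}}^k=\m{y}^k-r(A\wt{\m{x}}^k-b),\\[1mm]
(\m{x}^{k+1};\m{y}^{k+1})=(1-\gamma)(\m{x}^k;\m{y}^k)+\gamma(\wt{\m{x}}^k;\wt{\m{y}}^k).
\end{array}\right.
\end{equation}
Its convergence for $0<\gamma<2\big(1-\sqrt{N/(N+1)}\big)$ is due to He, Hou and Yuan \cite{HHY}.

\begin{corollary}\label{cor3}
The scheme (\ref{jac}) converges to a saddle-point if $0<\gamma<2\big(1-\sqrt{(N-1)/N}\big)$. The bound is exact whenever the ranges of $A_1,\ldots,A_N$ share a nonzero vector.
\end{corollary}
Proof. Substitute $\lambda=\m{y}-r(A\m{x}-b)$ in both the iterates and the predictors. This invertible affine change fixes the saddle-points. It turns (\ref{jac}) into P-rALM with $\alpha=1$ and $G_i=rA_i\tr A_i$, since $\wt\lambda^k=\lambda^k-r[A(2\wt{\m{x}}^k-\m{x}^k)-b]$. Now $s_0$ is the norm of the sum of the orthogonal projections onto the ranges of the $A_i$. So $s_0\le N$, with equality if these ranges share a nonzero vector. Apply Theorems \ref{thm1} and \ref{thm4} with $s=N$. $\hfill\blacksquare$

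\section{Appendix: the relaxed PDHG method}
Let $\theta_1,\theta_2$ be closed proper convex functions, possibly extended-valued. Suppose that
\[
\Phi(\m{x},\m{y})=\theta_1(\m{x})-\m{y}\tr A\m{x}-\theta_2(\m{y})
\]
has a saddle-point. For $G_1,G_2\succ\m{0}$ and $\alpha>0$, consider
\[
\left\{\begin{array}{l}
\wt{\m{x}}^k=\arg\min_{\m{x}}\ \theta_1(\m{x})-\ip{\m{y}^k}{A\m{x}}+\frac12\|\m{x}-\m{x}^k\|_{G_1}^2,\\[1mm]
\wt{\m{y}}^k=\arg\min_{\m{y}}\ \theta_2(\m{y})+\big\langle\m{y},A\big(\wt{\m{x}}^k+\alpha(\wt{\m{x}}^k-\m{x}^k)\big)\big\rangle+\frac12\|\m{y}-\m{y}^k\|_{G_2}^2,\\[1mm]
(\m{x}^{k+1};\m{y}^{k+1})=(1-\gamma_k)(\m{x}^k;\m{y}^k)+\gamma_k(\wt{\m{x}}^k;\wt{\m{y}}^k).
\end{array}\right.
\]
This scheme includes N-PDHG1 and N-PDHG2 of \cite{BJP}. Center the variables at a saddle-point, scale them by $G_1^{1/2}$ and $G_2^{1/2}$, and define $f,g$ from $\Phi$ as they were defined from $L$. This produces (\ref{Lnorm})--(\ref{incl}) with $K=G_2^{-1/2}AG_1^{-1/2}$.

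The proofs in Section \ref{sec2} used only that $f$ and $g$ are closed, convex, nonnegative and zero at the origin. Therefore Theorems \ref{thm1}, \ref{thm2}, \ref{thm4} and \ref{thm5}, Corollaries \ref{cor1} and \ref{cor2}, and the gap bound (\ref{erg}) hold for this scheme. In their statements, take $s_0=\|K\|^2$, $W=\operatorname{diag}(G_1,G_2)$ and $\C{M}=\operatorname{dom}\theta_1\times\operatorname{dom}\theta_2$, replace $(L,G,\frac1r\m{I})$ by $(\Phi,G_1,G_2)$, and define $\Res$ by the set $(\partial\theta_1(\m{x})-A\tr\m{y})\times(\partial\theta_2(\m{y})+A\m{x})$.

In particular, consider the Chambolle--Pock method with step sizes $\tau_1,\tau_2$, extrapolation $\alpha$ and constant relaxation $\gamma\in(0,2\min\{1,\alpha\})$. It converges on all such problems exactly when
\[
\tau_1\tau_2\|A\|^2<\frac4{\gamma(2+2\alpha-\gamma)},
\]
and the KKT residual of its last iterate is then $o(1/\sqrt k)$. The right-hand side tends to infinity as $\gamma\to0$.

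\begin{thebibliography}{99}\small
\bibitem{BJP} J. Bai, L. Jia, Z. Peng. A new insight on augmented Lagrangian method with applications in machine learning. arXiv:2108.11125.
\bibitem{BUG} S. Banert, M. Upadhyaya, P. Giselsson. The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998.
\bibitem{CP} A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40 (2011), 120--145.
\bibitem{Condat} L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. 158 (2013), 460--479.
\bibitem{DaiYan} S. Dai, M. Yan. Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482.
\bibitem{DY} D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016.
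\bibitem{Fu} M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. 53 (1992), 99--110.
\bibitem{Gold} T. Goldstein, M. Li, X. Yuan, E. Esser, R. Baraniuk. Adaptive primal-dual hybrid gradient methods for saddle-point problems. arXiv:1305.0546.
\bibitem{Gr} C. W. Groetsch. A note on segmenting Mann iterates. J. Math. Anal. Appl. 40 (1972), 369--372.
\bibitem{HHY} B. He, L. Hou, X. Yuan. On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming. SIAM J. Optim. 25 (2015), 2274--2312.
\bibitem{HMY} B. He, F. Ma, X. Yuan. Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems. IMA J. Numer. Anal. 40 (2020), 1188--1216.
\bibitem{HXY} B. He, S. Xu, J. Yuan. Indefinite linearized augmented Lagrangian method for convex programming with linear inequality constraints. arXiv:2105.02425.
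\bibitem{HY12} B. He, X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. 5 (2012), 119--149.
\bibitem{Jiang} X. Jiang. Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035.
\bibitem{LRP} L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26 (2016), 57--95.
\bibitem{LY} Y. Li, M. Yan. On the improved conditions for some primal-dual algorithms. arXiv:2201.00139.
\bibitem{MCJH} Y. Ma, X. Cai, B. Jiang, D. Han. Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM. arXiv:2301.02984.
\bibitem{MP} Y. Malitsky, T. Pock. A first-order primal-dual algorithm with linesearch. SIAM J. Optim. 28 (2018), 411--432.
\bibitem{Sa} M. Santamaria. Sharp convergence of extended Douglas--Rachford splitting with variable relaxation. arXiv:2611.29137.
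\bibitem{Up} M. Upadhyaya. The Chambolle--Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423.
\bibitem{ZF} G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6 (1968), 89--108.
\end{thebibliography}

\end{document}
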